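# Learning from One Positive and One Negative Example: Hardness for Binary Alphabets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deciding whether a deterministic finite automaton (DFA) with at most $k$ states is consistent with given positive and negative examples is NP-complete over a binary alphabet. The standard reductions use polynomially many examples. We show that one example of each kind already makes the problem NP-hard under non-uniform reductions of quasi-polynomial size. Unless NP has circuits of quasi-polynomial size, no quasi-polynomial-time algorithm finds a consistent DFA whose size is polynomial in the optimum. Under the non-uniform Exponential Time Hypothesis, no polynomial-time algorithm distinguishes pairs of length at most $n$ that need at most $\log n$ states from pairs that need more than $2^{\gamma(\log n)^{1/8}}$, for some $\gamma>0$. Here $\log n$ can be replaced by any function in $\omega(\log n/\log\log n)$, which is optimal. The proof turns a formula into a group word that fails in one fixed simple group if the formula is satisfiable, and is a law of a large symmetric group otherwise. The step from group words to examples uses two results from a recent preprint of Xu and Regan.

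**Keywords:** DFA Consistency, Separating Words, Hardness of Approximation, Group Laws

## 1. Introduction

An instance of the *DFA-consistency problem* (DFA-Con) consists of disjoint finite sets $P$ and $N$ of words and an integer $k$. It asks for a DFA with at most $k$ states that accepts every word of $P$ and no word of $N$. Hardness results for such problems go back to Gold (1978) and Angluin (1978). Lingg, de Oliveira Oliveira and Wolf (2022) pointed out that those papers treat Mealy machines, and gave a correct proof that DFA-Con is NP-complete over a binary alphabet. The optimum is also hard to approximate (Pitt and Warmuth, 1993; Chalermsook et al., 2014). The problem has been studied under several parameters (Fernau et al., 2015) and for samples made of the prefixes of one string (Dumitru et al., 2026).

The reduction of Lingg et al. uses quadratically many examples. Some force a cycle of $k$ states on the letter $a$, and the others restrict the transitions on $b$. We ask how few examples suffice. At least one of each kind is needed, since otherwise a single state is enough. With exactly one of each kind, the optimum is the quantity studied in the *separating words problem* (Goralčík and Koubek, 1986).

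Over unbounded alphabets, this case is NP-complete for every fixed $k\ge3$. As Bulatov et al. (2017) note, that follows from results of Almeida et al. (2009) and Klíma (2012). Over two letters there are only $k^{2k}$ transition tables, so a reduction has to produce words that no small DFA separates. Montoya (2026) raises the binary case. He observes that its NP-hardness would, under the Exponential Time Hypothesis, imply a superpolylogarithmic lower bound for separating words. Xu and Regan (2026) have since proved such a bound. Their theorem shows that pairs needing many states exist, but the published work known to us leaves the complexity of the binary case open.

We prove that the binary case is NP-hard under non-uniform quasi-polynomial reductions, with a gap that can be exponential. For any $K\ge m$, a formula with $m$ variables is mapped to two binary words of length $2^{O(\log^8K)}$. If the formula is satisfiable, then $O(m/\log m)$ states separate the words. If it is not, then $K$ states do not.

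The central step is a gap theorem for group laws (Proposition 5). Testing whether a word is a law of one fixed nonsolvable group is coNP-complete (Horváth et al., 2007). We need much more: for an unsatisfiable formula, the word must vanish in *every* permutation group of degree at most $K$. We follow the scheme by which Kozma and Thom (2016) build short laws from random words, commutator trees and block systems. The new idea is to draw all randomness from the relators of a presentation that encodes the formula. A satisfying assignment is unaffected by this randomness, while for an unsatisfiable formula it randomizes every generator.

Section 2 fixes notation and states the results that we cite. Section 3 gives the reduction. Section 4 derives the lower bounds and discusses how far they can be improved.

## 2. Preliminaries

Logarithms are to base 2, and maps act on the right. DFAs are complete, and $q\cdot w$ is the state reached from $q$ by the word $w$. For distinct words $u,v$, let $\operatorname{sep}(u,v)$ be the least number of states of a DFA that accepts $u$ and rejects $v$. Initial and final states can be chosen freely. Hence $\operatorname{sep}(u,v)>K$ if and only if $q\cdot u=q\cdot v$ for every state $q$ of every DFA with $K$ states.

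**Definition (Pair-DFA-Con).**
*Input:* Distinct words $u,v\in\{a,b\}^*$ and an integer $k$.
*Question:* Is some DFA with at most $k$ states consistent with $P=\{u\}$ and $N=\{v\}$?

We write $n=\max(|u|,|v|)$ and $\mathrm{opt}=\operatorname{sep}(u,v)$. A 3CNF formula is a set of clauses, each a set of at most three literals. *Quasi-polynomial* means $2^{(\log n)^{O(1)}}$. The *non-uniform Exponential Time Hypothesis* (non-uniform ETH) says that, for some $\eta>0$, 3SAT with $m$ variables has no circuits of size $O(2^{\eta m})$.

In a group, $y^z=z^{-1}yz$ and $[y,z]=y^{-1}z^{-1}yz$. The symmetric and alternating groups of degree $d$ are $S_d$ and $A_d$. An element $W$ of a free group $F$ is a *law* of $G$ if $\pi(W)=1$ for every homomorphism $\pi\colon F\to G$. A word is *positive* if it contains no inverse letters.

A *lazy walk* of $L$ steps on a list $y_1,\dots,y_l$ is a product of $L$ independent random factors. Each factor is $1$ with probability $1/2$, and is each of $y_j$ and $y_j^{-1}$ with probability $1/(4l)$.

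We use the following four results.

**Fact A** (Maróti, 2002, Theorem 1.1). A primitive permutation group $G$ of degree $d\ge2$ satisfies one of the following.

1. $|G|<d^{1+\log d}$.
2. $G$ is one of the Mathieu groups $M_{11},M_{12},M_{23},M_{24}$.
3. $(A_l)^r\le G\le S_l\wr S_r$, acting on $r$-tuples of $j$-subsets of an $l$-set, where $d=\binom lj^r$.

**Fact B** (Helfgott and Seress, 2014). Every connected undirected Cayley graph of $A_d$ or $S_d$ has diameter $\exp(O(\log^4d\,\log\log d))$.

**Fact C** (Diaconis and Saloff-Coste, 1993). Suppose that a list of $l$ elements generates a finite group $G$ with diameter at most $\Delta$. The eigenvalues of the lazy walk are nonnegative, and the second largest is at most $1-1/(4l\Delta^2)$. Hence, after at least $4l\Delta^2\ln(2|G|)$ steps, every element has probability at least $1/(2|G|)$.

**Fact D** (Xu and Regan, 2026, Theorem 2.1 and Section 2.5). Let $K\ge2$.

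1. There are distinct positive words $U(y,z)$ and $V(y,z)$ of the same length $\ell=2^{O(\log^2K)}$ that take equal values for all $y,z\in S_K$.
2. For every alphabet $X$ with $1\le|X|\le K^2$, there is a word $Z_0\in X^+$ of length $2^{O(\log^2K)}$ with the following property. In every DFA over $X$ with a set $Q$ of $K$ states, the word $Z_0$ and all words $\xi Z_0$ with $\xi\in X$ permute the set $Q\cdot Z_0$.

Fact D comes from a preprint. We use it as stated and do not reprove it. Nothing up to and including Proposition 5 depends on it, apart from the statement of Theorem 1.

## 3. Main Result

**Theorem 1.** *There is a constant $c\ge1$ such that the following holds for all sufficiently large $m$, all $K\ge m$ and all $n\ge2^{c\log^8K}$. There is a Boolean circuit of size at most $n^c$ that maps every 3CNF formula $\phi$ with $m$ variables to distinct words $u,v\in\{a,b\}^*$ with $\max(|u|,|v|)=n$, such that*

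1. *if $\phi$ is satisfiable, then $\operatorname{sep}(u,v)\le cm/\log m$;*
2. *if $\phi$ is unsatisfiable, then $\operatorname{sep}(u,v)>K$.*

The reduction has four steps. We encode $\phi$ by relators, combine the relators into one group word, turn that word into two examples over a large alphabet, and encode the alphabet in binary. Throughout, $\phi$ has variables $x_1,\dots,x_m$, the number $m$ is large, and $K\ge m$.

### From a Formula to Relators

Let $H=\mathrm{SL}_3(\mathbb F_3)$. This is a nonabelian simple group of order $5616$, and it acts faithfully on the set $\Omega$ of the 13 points of the projective plane over $\mathbb F_3$. Let $E_{ij}$ be the identity matrix with an additional $1$ in position $(i,j)$, and put
$$s=\operatorname{diag}(1,-1,-1),\qquad t=\operatorname{diag}(-1,-1,1).$$
The matrix $E_{13}=[E_{12},E_{23}]$ has order 3 and commutes with $E_{12}$ and $E_{23}$. The matrix $s$ commutes with $E_{23}$, and $t$ commutes with $E_{12}$. Conjugation by $s$ or by $t$ inverts $E_{13}$.

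Let $X$ consist of a letter $\bar g$ for every $g\in H$ and letters $s_i,t_i$ for $1\le i\le m$. Let $F$ be the free group on $X$. Give the letters the *types* $\tau(\bar g)=g$, $\tau(s_i)=s$ and $\tau(t_i)=t$. A truth assignment $\beta$ defines a homomorphism $h_\beta\colon F\to H$ by
$$h_\beta(\bar g)=g,\qquad
(h_\beta(s_i),h_\beta(t_i))=\begin{cases}(s,t)&\text{if }\beta(x_i)=\texttt{true},\\(1,1)&\text{otherwise.}\end{cases}$$
Thus $h_\beta(\xi)\in\{1,\tau(\xi)\}$ for every $\xi\in X$.

As in Barrington (1989), commutators serve as conjunctions. Let $g\in H$ with $g\neq1$. The conjugates of $g$ generate $H$, so two of them do not commute. The commutators $[g^f,g^{f'}]$ with $f,f'\in H$ therefore form a conjugation-invariant set with a nontrivial element. Since $H$ is finite and simple, $g$ is a product of such commutators. Fix one such product, $g=\prod_j[g^{f_j},g^{f'_j}]$, and define
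$$\Lambda_g(y,z)=\prod_j\,[y^{\bar f_j},z^{\bar f'_j}]\qquad(y,z\in F).$$
Let $\Lambda_1$ be the empty product. These words have two properties.

- **(G1)** A homomorphism that sends $y$ or $z$ to $1$ sends $\Lambda_g(y,z)$ to $1$.
- **(G2)** If $h_\beta(y)=h_\beta(z)=g$, then $h_\beta(\Lambda_g(y,z))=g$.

For a clause $C$ we define a word $w_C$. Start with $w=\bar E_{13}$. For each literal of $C$ in turn, replace $w$ by $w\,w^{s_i}$ if the literal is $x_i$, and by $w\,(w^{s_i})^{-1}$ if it is $\neg x_i$.

Let $R$ be the following list of relators.

- **(R1)** $\bar g\,\bar f\,(\overline{gf})^{-1}$ for all $g,f\in H$.
- **(R2)** The squares of the $2m$ letters $s_i,t_i$, and the commutators of any two of these letters.
- **(R3)** $[s_i,\bar E_{23}]$, $[t_i,\bar E_{12}]$ and $[s_it_i,\bar E_{13}]$ for all $i$.
- **(R4)** For every possible clause $C$, the word $w_C$ if $C\in\phi$, and the empty word otherwise.
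- **(R5)** $s_i^{-1}\Lambda_s(s_i,\bar s)$ and $t_i^{-1}\Lambda_t(t_i,\bar t)$ for all $i$.

The relators have bounded length. Their number is $O(m^3)$ and depends only on $m$. The use of diagonal matrices in (R3), which yields many commutation relations from few, is modelled on the group of Abels (1979).

**Lemma 2.** *If $\beta$ satisfies $\phi$, then $h_\beta$ sends every relator to $1$. If $\phi$ is unsatisfiable, then the normal closure of $R$ is all of $F$.*

*Proof.* Let $\beta$ satisfy $\phi$. The relators (R1)–(R3) vanish under $h_\beta$ by the properties of our matrices, and (R5) vanishes by (G1) and (G2). While $w_C$ is being built, its value stays in $\langle E_{13}\rangle$. A true literal changes the value to $1$, and later literals keep it at $1$. So (R4) vanishes as well.

Now let $\phi$ be unsatisfiable. We compute in the quotient of $F$ by the normal closure of $R$, and write $\sigma=\bar E_{13}$. For $I\subseteq\{1,\dots,m\}$, put $s_I=\prod_{i\in I}s_i$ and $t_I=\prod_{i\in I}t_i$. By (R2) and (R3), $s_It_I$ commutes with $\sigma$, and so
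$$\sigma^{s_I}=\sigma^{t_I}.$$
By (R1), $\sigma$ commutes with $\bar E_{23}$ and $\bar E_{12}$. Hence the left side commutes with $\bar E_{23}^{\,s_I}=\bar E_{23}$, and the right side commutes with $\bar E_{12}^{\,t_I}=\bar E_{12}$. It follows that $\sigma^{s_I}$ commutes with $[\bar E_{12},\bar E_{23}]=\sigma$.

Conjugating by the elements $s_J$, we see that all $\sigma^{s_I}$ commute with each other. Since $\sigma^3=1$, they generate a vector space over $\mathbb F_3$, on which the $s_i$ act as commuting linear maps. We write this space additively. To the literal $x_i$ associate the operator $1+s_i$, and to $\neg x_i$ associate $1-s_i$. By (R4), for every clause of $\phi$, the product of the operators of its literals annihilates $\sigma$. Consider
$$2^m\sigma=\sigma\prod_{i=1}^m\bigl((1+s_i)+(1-s_i)\bigr).$$
Expanding the product gives one term for each assignment, namely $\sigma$ times the operators of the $m$ literals that are false under it. Every assignment falsifies a clause, so every term is zero. Hence $\sigma$ is trivial.

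The homomorphism $g\mapsto\bar g$ thus has a nontrivial kernel. As $H$ is simple, all $\bar g$ are trivial. By (R5) and (G1), so are all $s_i$ and $t_i$. ∎

### From Relators to a Group Law

Put $B=K^{1+\log K}$. Call a subgroup $G\le S_d$ with $d\le K$ *basic* if $|G|\le B$ or $G\in\{A_d,S_d\}$. By Fact B, there is an integer $\Delta=2^{O(\log^5K)}$ that bounds the diameter of every basic group with respect to every generating list. Both $\log|G|$ and $\ln(2|G|)$ are at most $K^2$ for these groups.

We draw a random element $\rho$ of the normal closure of $R$ in two stages.

1. Draw a list of $l=4|R|K^4$ independent conjugates $r^w$. Here $r$ is uniform in $R$, and $w$ is a lazy walk of $4|X|\Delta^2K^2$ steps on $X$.
2. Let $\rho$ be a lazy walk of $4l\Delta^2K^2$ steps on this list.

The word $\rho$ has length $2^{O(\log^5K)}$.

**Lemma 3.** *Let $\phi$ be unsatisfiable, and let $\pi$ be a homomorphism from $F$ onto a basic group $G$. Then $\Pr[\pi(\rho)=g]\ge1/(4|G|)$ for every $g\in G$.*

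*Proof.* By Lemma 2, the conjugates of the elements of $\pi(R)$ generate $G$. A strict enlargement of a subgroup at least doubles its order. So some $z_1,\dots,z_j$ among these conjugates, with $j\le K^2$, already generate $G$.

Let $G_0$ be a proper subgroup of $G$. For every $g\in G$, the elements $z_1^g,\dots,z_j^g$ generate $G$, so one of them lies outside $G_0$. Hence, for some $i$, we have $z_i^g\notin G_0$ for at least a fraction $1/K^2$ of all $g$. The same holds for $\pi(r)$ in place of $z_i$, where $r$ is a relator whose image is conjugate to $z_i$. By Fact C, each conjugate drawn in the first stage is therefore mapped outside $G_0$ with probability at least $1/(2|R|K^2)$.

At most $K^2$ enlargements are needed to reach $G$. So the expected number of draws until their images generate $G$ is at most $2|R|K^4$. By Markov's inequality, the images of our $l$ draws generate $G$ with probability at least $1/2$. In that case, Fact C applies to the second stage. ∎

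A *test* for a letter $\xi\in X$ is a random word
$$\theta=(\xi\rho)^e,$$
where $e$ is independent of $\rho$ and uniform among the integers $1\le e\le K$ with $e\equiv1\pmod{5616}$. If $\beta$ satisfies $\phi$, then $h_\beta(\rho)=1$, and so
$$h_\beta(\theta)=h_\beta(\xi).\tag{1}$$
In the situation of Lemma 3, on the other hand, we claim that
$$\Pr[\pi(\theta)=1]\ \ge\ \delta:=\min\Bigl\{\frac1{4B},\ \frac1{4K^2\cdot5616!}\Bigr\}=2^{-O(\log^2K)}.\tag{2}$$

If $|G|\le B$, then already $\pi(\xi\rho)=1$ with probability at least $1/(4B)$. Otherwise $G$ is $A_d$ or $S_d$. Let $e_0$ be the largest admissible exponent with $e_0\le d$. Then $e_0$ is odd and $d-e_0<5616$.

At least $d!/(K\cdot5616!)$ elements $g\in G$ satisfy $g^{e_0}=1$. Indeed, for $e_0>1$ the cycles of length $e_0$ are even, and there are $d!/(e_0(d-e_0)!)$ of them. For $e_0=1$ we have $d\le5616$, and the identity alone suffices. Since $e=e_0$ with probability at least $1/K$, Lemma 3 gives (2).

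Next we amplify. Let $J$ be the least power of two with $J\ge K^5/\delta$. For each $\xi\in X$, place $J$ independent tests for $\xi$ at the leaves of a complete binary tree. At every inner node, combine the two children by $\Lambda_{\tau(\xi)}$. Call the word at the root $\psi(\xi)$. This defines an endomorphism $\psi$ of $F$. Each level of the tree increases the length by at most a constant factor, so
$$|\psi(\xi)|\le J^{O(1)}\cdot2^{O(\log^5K)}=2^{O(\log^5K)}.$$

**Lemma 4.** *If $\beta$ satisfies $\phi$, then $h_\beta(\psi(w))=h_\beta(w)$ for all $w\in F$. If $\phi$ is unsatisfiable, then with probability at least $1-2^{-K^4}$ the following holds: for all $d\le K$ and all homomorphisms $\pi\colon F\to S_d$ with basic image, $\pi(\psi(w))=1$ for all $w\in F$.*

*Proof.* It suffices to consider $w=\xi\in X$. By (1), all leaves of the tree for $\xi$ have the value $h_\beta(\xi)\in\{1,\tau(\xi)\}$ under $h_\beta$. By (G1) and (G2), so does the root.

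For the second statement, fix $d$, $\pi$ and $\xi$. By (G1), the root is mapped to $1$ as soon as one leaf is. By (2), this fails with probability at most $(1-\delta)^J\le\exp(-K^5)$. There are at most $K\cdot(K!)^{|X|}\cdot|X|=2^{O(K^3)}$ choices of $d,\pi,\xi$, so the union bound applies. ∎

**Proposition 5.** *Given $\phi$ and $K$, a randomized algorithm computes in time $2^{O(\log^6K)}$ a word $W\in F$ with the following properties.*

1. *If $\beta$ satisfies $\phi$, then $h_\beta(W)=E_{13}$. In particular, $W$ is not a law of $\mathrm{SL}_3(\mathbb F_3)$.*
2. *If $\phi$ is unsatisfiable, then $W$ is a law of $S_K$ with probability at least $1-2^{-K^4}$.*

*Proof.* Let $W=\psi^{\lfloor\log K\rfloor}(\bar E_{13})$. The time bound follows from the length of $\psi$, and the first property follows from Lemma 4.

Suppose that $\psi$ has the second property of Lemma 4. We show by induction on $d\le K$ that every homomorphism $\pi\colon F\to S_d$ is trivial on $\psi^{\lfloor\log d\rfloor}(F)$. This is clear for $d=1$. Let $d\ge2$ and $G=\pi(F)$. Note that the subgroups $\psi^j(F)$ decrease with $j$.

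If $G$ is intransitive, apply the induction hypothesis to each orbit.

Suppose that $G$ is transitive and has $d_1\ge2$ blocks of size $d_2\ge2$. Put $j_1=\lfloor\log d_1\rfloor$ and $j_2=\lfloor\log d_2\rfloor$. By induction for the action on the blocks, every value of the homomorphism $w\mapsto\pi(\psi^{j_1}(w))$ maps each block to itself. Apply the induction hypothesis to the restriction of this homomorphism to each block. It shows that $\pi$ is trivial on $\psi^{j_1+j_2}(F)$, and $j_1+j_2\le\lfloor\log d\rfloor$.

Finally, suppose that $G$ is primitive. If $G$ is basic, then $\pi$ is already trivial on $\psi(F)$. Otherwise, since $K$ is large, we are in the third case of Fact A. Then $G$ is isomorphic to a subgroup of $S_{lr}$, and $lr\le l^r\le d$. The equality $lr=d$ would force $d=4$, or else $r=1$ and $G\in\{A_d,S_d\}$. In both cases $G$ would be basic. Hence $lr<d$, and the induction hypothesis applies. ∎

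The random choices do not depend on $\phi$, because a relator is chosen by its position in $R$. There are $2^{O(m^3)}<2^{K^4}$ formulas with $m$ variables. So we can fix one outcome for which $W$ is a law of $S_K$ for *every* unsatisfiable $\phi$. We do so from now on. We also fix the words $U,V,Z_0$ of Fact D for $K$ and our alphabet $X$.

### From a Group Law to Two Examples

**Proposition 6.** *Given the fixed data, one can compute from $\phi$ in time $2^{O(\log^8K)}$ distinct words $u',v'\in X^*$ with the following properties.*

1. *If $\beta$ satisfies $\phi$, then $h_\beta(u')\ne h_\beta(v')$. In particular, $\operatorname{sep}(u',v')\le13$.*
2. *If $\phi$ is unsatisfiable, then $\operatorname{sep}(u',v')>K$.*

*Proof.* We first write $W$ as a fraction of two positive words, in the manner of Ore (1931). Cancel the longest common prefix of $U$ and $V$. After exchanging the two words if necessary, we obtain an identity $y\,U'(y,z)=z\,V'(y,z)$ of $S_K$, where $U'$ and $V'$ are positive and shorter than $\ell$. Thus
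$$y^{-1}z=U'(y,z)\,V'(y,z)^{-1}\qquad\text{for all }y,z\in S_K.\tag{3}$$

We claim that for every group word $w$ of length at most $2^j$ there are $w^+,w^-\in X^*$ of length at most $\ell^j$ such that
$$\pi(w)=\pi(w^+)\,\pi(w^-)^{-1}\qquad\text{for every }\pi\colon F\to S_K.$$
For $j=0$, take one of $w^+,w^-$ to be empty. For $j>0$, split $w=w_1w_2$ into two parts of length at most $2^{j-1}$, and set
$$w^+=w_1^+\,U'(w_1^-,w_2^+),\qquad w^-=w_2^-\,V'(w_1^-,w_2^+).$$
These words are correct by (3), and their lengths are at most $\ell\cdot\ell^{j-1}$. This proves the claim.

For $w=W$ we get words $W^+,W^-$ of length $\ell^{O(\log^6K)}=2^{O(\log^8K)}$. If $\beta$ satisfies $\phi$, then $h_\beta(W^+)\ne h_\beta(W^-)$, because $H$ embeds in $S_K$ and $h_\beta(W)\neq1$. If $\phi$ is unsatisfiable, then $W^+$ and $W^-$ take equal values under every homomorphism to $S_K$.

Should $W^+$ and $W^-$ be the same word, then $\phi$ is unsatisfiable. In that case we replace them by $U$ and $V$, written in two distinct letters of $X$. So we may assume that they are distinct words.

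Now put $Z=Z_0^{5616}$. For $w=\xi_1\cdots\xi_j\in X^*$, let
$$\widehat w=Z\,\xi_1Z\,\xi_2Z\cdots\xi_jZ.$$
Let $u'=\widehat{W^+}$ and $v'=\widehat{W^-}$. These words are distinct and have length $2^{O(\log^8K)}$.

Suppose that $\beta$ satisfies $\phi$. Since $h_\beta(Z)=1$, we have $h_\beta(u')\ne h_\beta(v')$. Letting each letter $\xi$ act on $\Omega$ as $h_\beta(\xi)$ gives a DFA with 13 states that separates the two words.

Suppose that $\phi$ is unsatisfiable, and take any DFA over $X$ with a set $Q$ of $K$ states. Let $T=Q\cdot Z_0$. By Fact D, $Q\cdot Z=T$, and each word $\xi Z$ permutes $T$. These permutations define a homomorphism from $F$ to the symmetric group on $T$, which embeds in $S_K$. So $W^+$ and $W^-$ have the same image under it. After the initial $Z$, the automaton is in $T$. Therefore $q\cdot u'=q\cdot v'$ for every $q\in Q$. ∎

### Two Letters Suffice

*Proof of Theorem 1.* As in the reduction of Lingg et al., the letter $a$ moves along a cycle and the letter $b$ follows a pointer. Here each pointer stores the values of logarithmically many letters of $X$.

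Let $\lambda=\lfloor(\log m)/26\rfloor$ and $\mu=\lceil|X|/\lambda\rceil$. Arrange the letters of $X$ in a table with rows $0,\dots,\mu-1$ and columns $0,\dots,\lambda-1$. Encode the letter $\xi$ in row $i$ and column $j$ by
$$\kappa(\xi)=a^i\,b\,a^j\,b.$$
This is a prefix code, so $\kappa(u')\ne\kappa(v')$. If $c$ is large enough, both encoded words have length at most $n$. Set
$$u=a^p\kappa(u'),\qquad v=a^p\kappa(v'),$$
where $p\ge0$ is chosen so that the longer word has length $n$. Given the fixed data, the whole computation takes time polynomial in $n$. It can therefore be carried out by a circuit of size $n^{O(1)}$.

First let $\beta$ satisfy $\phi$. Let $\mathbf g_i\in H^\lambda$ list the values under $h_\beta$ of the letters in row $i$, with $1$ for an empty cell. We define a DFA with state set $(\mathbb Z_\mu\sqcup H^\lambda)\times\Omega$ and the following transitions.

| State | On $a$ | On $b$ |
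|---|---|---|
| $(i,\omega)$ | $(i+1,\omega)$ | $(\mathbf g_i,\omega)$ |
| $((g_0,\dots,g_{\lambda-1}),\omega)$ | $((g_1,\dots,g_{\lambda-1},g_0),\omega)$ | $(0,\omega g_0)$ |

Since $|H|<2^{13}$, this DFA has at most $13(\mu+\sqrt m)=O(m/\log m)$ states. By construction,
$$(0,\omega)\cdot\kappa(\xi)=(0,\omega\,h_\beta(\xi))\qquad\text{for all }\xi\in X,\ \omega\in\Omega.$$
By Proposition 6, some point $\omega$ has different images under $h_\beta(u')$ and $h_\beta(v')$. The letter $a$ permutes the states, so we can choose the initial state such that $a^p$ leads to $(0,\omega)$. Then $u$ and $v$ end in different states. We let the state reached by $u$ be the only final state.

For the converse, let $\phi$ be unsatisfiable, and take any DFA over $\{a,b\}$ with $K$ states. Letting $\xi$ act as $\kappa(\xi)$ gives a DFA over $X$ on the same states. By Proposition 6, the words $\kappa(u')$ and $\kappa(v')$ lead from every state to a common state. This holds in particular for the state reached by $a^p$. Hence $\operatorname{sep}(u,v)>K$. ∎

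## 4. Consequences and Limits of the Reduction

Let $c$ be the constant of Theorem 1, and put $\gamma=c^{-1/8}/3$. If $K$ is large and $n=\lceil2^{c\log^8K}\rceil$, then
$$2^{\gamma(\log n)^{1/8}}\le\sqrt K.\tag{4}$$

### Quasi-Polynomial Time

**Corollary 7.** *Pair-DFA-Con is NP-hard under non-uniform reductions of quasi-polynomial size. Unless NP has circuits of quasi-polynomial size, no quasi-polynomial-time algorithm decides it. Under the same assumption, no such algorithm always returns a consistent DFA with at most $\mathrm{opt}^{\,j}$ states, for any fixed $j$, or with at most $\mathrm{opt}\cdot2^{\gamma(\log n)^{1/8}}$ states.*

*Proof.* We may assume that $j\ge2$ is an integer. Apply Theorem 1 with $K=m^j$ and $n=\lceil2^{c\log^8K}\rceil$, which is quasi-polynomial in $m$. For large $m$, satisfiable formulas give $\mathrm{opt}\le m$, and unsatisfiable ones give $\mathrm{opt}>K$. This proves the hardness with $k=K$. In the satisfiable case, both approximation guarantees are at most $K$, the second by (4). So each of these algorithms would give circuits of quasi-polynomial size for 3SAT. ∎

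### The Threshold for Polynomial Time

**Corollary 8.** *Assume the non-uniform ETH.*

1. *Let $f(n)=\omega(\log n/\log\log n)$. No polynomial-time algorithm accepts all pairs with $\mathrm{opt}\le f(n)$ and rejects all pairs with $\mathrm{opt}>2^{\gamma(\log n)^{1/8}}$.*
2. *No polynomial-time algorithm always returns a consistent DFA with at most $2^{\mathrm{opt}^{1/8}}$ states.*
3. *Pair-DFA-Con cannot be decided in time $2^{o(k\log k)}n^{O(1)}$, nor in time $2^{2^{\gamma(\log n)^{1/8}}}$.*

*Proof.* Fix any $\eta>0$. Put $n=\lfloor2^{\eta m}\rfloor$ and $K=\lceil2^{\gamma(\log n)^{1/8}}\rceil$. For large $m$, we have $K\ge m$ and $n\ge2^{c\log^8K}$, so Theorem 1 applies. Satisfiable formulas give
$$\mathrm{opt}\le cm/\log m\le\min\{f(n),\ \gamma^8\log n\},$$
and unsatisfiable ones give $\mathrm{opt}>K$. An algorithm as in 1 or 2 tells these cases apart. It thus yields circuits for 3SAT of size $n^{O(1)}=2^{O(\eta m)}$, where the implied constant does not depend on $\eta$. This contradicts the hypothesis.

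For 3, take $K=m$, $n=\lceil2^{c\log^8m}\rceil$ and $k=\lfloor cm/\log m\rfloor$. Then $k\log k=O(m)$ and $n=2^{o(m)}$. Together with (4), this shows that both running times are $2^{o(m)}$. ∎

Exhaustive search gives the corresponding upper bounds. Fix the initial state, try all $k^{2k}$ transition tables, and check whether $u$ and $v$ end in different states. This takes time $2^{O(k\log k)}n$, which matches the first bound in item 3. The time is polynomial for $k=O(\log n/\log\log n)$, so the condition on $f$ in item 1 cannot be weakened to include this range.

For item 2, run the search for all $k$ with $k^{2k}\le n$. If it fails, return the DFA for the language $\{u\}$. That DFA has at most $n+2\le\mathrm{opt}^{2\,\mathrm{opt}}+1$ states. Under the non-uniform ETH, the best size guarantee that is possible in polynomial time therefore lies between $2^{\mathrm{opt}^{1/8}}$ and $2^{O(\mathrm{opt}\log\mathrm{opt})}$.

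### Mealy Machines

In Gold's setting, an example prescribes the binary output produced on its last letter. A consistent DFA gives a consistent Mealy machine on the same states. Conversely, a consistent Mealy machine with $k$ states gives a consistent DFA with $2k$ states that remembers the last output.

Lingg et al. show that this difference invalidates earlier adaptations of Gold's reduction. In our reduction it is absorbed by the gap. Theorem 1 holds for Mealy machines with $K/2$ in place of $K$ in its second item.

### The Remaining Gap

We have not proved NP-hardness under polynomial-time reductions. As in the observation of Montoya (2026), such a proof would have consequences for separating words. If all pairs could be separated with $n^{o(1)}$ states, then exhaustive search would decide Pair-DFA-Con in time $2^{n^{o(1)}}$. Under ETH, a polynomial-time reduction would therefore imply a lower bound of $n^{\Omega(1)}$ states for infinitely many $n$.

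We have not optimized the exponent $1/8$. However, the unsatisfiable instances of Theorem 1 are themselves pairs that need many states. Raising the exponent above $1/2$ would thus improve the lower bound $2^{\Omega(\sqrt{\log n})}$ of Xu and Regan.

Finally, the words of Fact D are the only part of the reduction for which we give no randomized algorithm. A randomized quasi-polynomial-time construction of these words would make the whole reduction uniform and randomized.
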